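# The Cost of Serving Deliveries First in Random Vehicle Routing with Back Hauls and Fixed Capacity

Claude

*Autonomous unpublished manuscript*

Vehicles of a fixed capacity $q\ge2$ serve $N$ unit-size delivery and back-haul customers from one warehouse. Anily showed that routes which make all deliveries before any back haul can achieve a relative error of $O(N^{-1/2})$. We ask when this rate can be improved, for independent customers whose two types have bounded, compactly supported densities in the plane. We find the $\sqrt N$ term by which the optimal cost exceeds Anily's lower bound, with and without the deliveries-first rule. Suppose the densities differ almost everywhere on their overlap. Then the rule costs $o(\sqrt N)$ if the optimal transport between them is radial almost everywhere on the overlap. Otherwise it costs order $\sqrt N$, and no heuristic that obeys it can improve the rate. The rule also costs order $\sqrt N$ when the densities are equal. For uniform customers in a disc centered at the warehouse, each a delivery with probability $p$, its expected cost is of order $\sqrt N$ at $p=1/2$, but only $O(\log^2N)$ for every other fixed $p$.

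## 1. INTRODUCTION

Carriers that combine deliveries with back hauls often require a vehicle to be emptied before it is reloaded. This *deliveries-first rule* simplifies handling but lengthens the routes. Anily [3] proved that in a large planar system the loss is small. Extending the work of Haimovich and Rinnooy Kan [10], she bounded the unrestricted optimum from below by a radial term plus an assignment term. She then constructed deliveries-first routes within $O(\sqrt N)$ of that bound. Since the total cost is of order $N$, the relative error is $O(N^{-1/2})$.

This error has three possible sources: the lower bound, the particular heuristic, and the rule itself. Only the last limits every deliveries-first method. Daganzo and Hall [7] give approximate distance formulas for routes that obey the rule, with unlimited pickups. We know of no published lower bound on the cost of the rule for random customers at fixed capacity.

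We work with a fixed $q\ge2$, unit requirements, and independent customers. Deliveries and back hauls have bounded, compactly supported densities $g$ and $h$. Our results are as follows.

1. With or without the rule, the optimal cost equals Anily's bound plus $\sqrt N$ times the integral of a local constant, up to $o(\sqrt N)$ in mean (Theorem 2). We identify the limit of the integral when $g\ne h$ almost everywhere on $\{g+h>0\}$, and when $g=h$ (Theorem 3).
2. For all such densities, the lower bound misses the optimum by order $\sqrt N$ (Theorem 4).
3. If $g\neq h$ almost everywhere on $\{gh>0\}$, the rule costs $o(\sqrt N)$ exactly when the optimal transport from deliveries to back hauls is radial almost everywhere on that set. Otherwise it costs order $\sqrt N$, as it does when $g=h$ (Theorem 4).
4. For uniform customers in a disc centered at the warehouse, with independent types of unequal probabilities, the rule has expected cost $O(\log^2N)$ (Theorem 5).

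The case $g=h$ needs the most care. The assignment term is then of order $\sqrt{N\log N}$ [1], and its leading constant for uniform points was found only recently [4, 11]. The term we seek is smaller than the error in those results. We therefore keep the assignment cost unevaluated and study its dual solution. We show that nearly optimal dual solutions are locally almost linear, with slope one and a common direction. This reduces the routing problem to a local one.

Several of our methods are borrowed. The local constants are of the type introduced in [5], and we obtain them by the boundary-functional method of Redmond and Yukich [12]. Frieze and Pegden [9] used rare local configurations to separate constants of this type. Our smoothing estimate follows [2, 6].

Section 2 gives the notation and a basic identity. Section 3 treats the local problem, and Section 4 the dual solutions. Section 5 derives matching lower and upper bounds, and Section 6 applies them to the rule.

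## 2. NOTATION, PRELIMINARIES, AND RELATED LITERATURE

The warehouse is at the origin. Each of $N$ independent customers is a delivery located in a set $A$ with probability $\int_Ag$, and a back haul located in $A$ with probability $\int_Ah$. The functions $g,h$ are bounded and vanish outside the disc of radius $R$ about the origin.

A vehicle leaves the warehouse with the goods for its deliveries, returns with its back hauls, and never carries more than $q$ units. The number of routes is unrestricted. We write:

- $\rho=g+h$, $\;r(x)=|x|$, and $e(x)=x/|x|$;
- $D$ and $B$ for the sets of delivery and back-haul customers;
- $m=\sum_{x\in B}\delta_x-\sum_{x\in D}\delta_x$, and $m(\varphi)=\int\varphi\,dm$;
- $V^{\rm opt}$ for the minimum total length, and $V^{\rm df}$ for the minimum under the deliveries-first rule. A superscript $P$ stands for either class;
- $f$ for the minimum cost of an assignment between $D$ and $B$, after the smaller set is padded with dummy customers at the origin.

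The letters $c,C$ denote positive constants that depend only on the fixed data. Subscripts show further dependence. The results of [3] give
$$LB:=\frac1q\Big(\sum_{D\cup B}r+f\Big)\le V^{\rm opt}\le V^{\rm df}\le LB+C\sqrt N .$$

Besides textbook inequalities, we use three known results.

**(F1)** Any $n$ points in a planar set of diameter $t$ lie on a path of length at most $Ct\sqrt n$ [8].

**(F2)** The expected minimum assignment cost between two independent samples of $n$ uniform points in the unit square is at least $c\sqrt{n\log n}$ [1].

**(F3)** For compactly supported measures $\mu,\nu$ of equal mass, the minimum distance cost of transporting $\mu$ to $\nu$ equals the maximum of $\nu(\varphi)-\mu(\varphi)$ over 1-Lipschitz $\varphi$. Every maximizer grows at unit rate along the segments of every optimal plan [13].

Let $\Phi$ be the set of *potentials*: 1-Lipschitz functions that vanish at the origin and outside the disc of radius $2R$. The last condition is harmless, because truncation at $\pm(2R-r)^+$ changes nothing within radius $R$. By (F3), $f=\max_\Phi m(\varphi)$.

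The *state* $(\alpha,\beta,\gamma)$ of a vehicle lists the fractions of its capacity that hold undelivered goods, nothing, and back hauls. These are nonnegative multiples of $1/q$ with sum one. A delivery transfers $1/q$ from $\alpha$ to $\beta$, and a back haul transfers $1/q$ from $\beta$ to $\gamma$. The deliveries-first rule says that $\alpha\gamma=0$ throughout. A state is *pure* if one coordinate equals one.

For $\varphi\in\Phi$, define the *excess* of a straight move from $x$ to $y$ as
$$|y-x|-(\alpha-\gamma)\big(r(y)-r(x)\big)-\beta\big(\varphi(y)-\varphi(x)\big).$$
It lies between $0$ and $2|y-x|$, and it is additive when a move is subdivided. Every feasible solution satisfies
$$\text{total length}=LB-\frac{f-m(\varphi)}q+\text{total excess}.\tag{1}$$
To see this, follow $(\alpha-\gamma)r+\beta\varphi$ along a route. It vanishes at both ends, drops by $(r-\varphi)/q$ at a delivery, and drops by $(r+\varphi)/q$ at a back haul. Its increments over all moves therefore sum to $(\sum r+m(\varphi))/q$.

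## 3. THE LOCAL PROBLEM

Fix unit vectors $e,u$ at an angle $\theta\in[0,\pi]$. They stand for the gradients of $r$ and $\varphi$. The *cost* of a displacement $v$ in state $(\alpha,\beta,\gamma)$ is
$$|v|-w\cdot v,\qquad w=(\alpha-\gamma)e+\beta u .$$
The vector $w$ is a convex combination of $e,u,-e$. Hence,
$$\text{if }\tau\le\theta\le\pi-\tau\text{ with }\tau>0,\text{ a move in a nonpure state costs at least }c_\tau|v|.\tag{2}$$

A *block* is a sequence of customers that takes a vehicle from one pure state to another, with no pure state in between. Its cost is that of the moves between its customers. A *delivery block* has $q$ deliveries, a *back-haul block* has $q$ back hauls, and a *mixed block* has $q$ of each. The class df has no mixed blocks.

For a set $X$ of $n$ customers in a square $Q$ of side $L$, we define two values.

- $U^P(X)$ is the minimum cost of disjoint blocks that cover all but at most $q-1$ customers of each type.
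- $W^P(X,Q)$ is the minimum cost of paths in $Q$ that together serve $X$. Each path starts and ends on $\partial Q$, in any states allowed in class $P$.

Both values are Lipschitz in $(e,u)$, with constant $CLn$. Moreover,
$$U^P,\,W^P\le CL\sqrt n,\qquad W^P\le U^P+CL.\tag{3}$$
For $U^P$, apply (F1) to each type and cut the paths into blocks. For $W^P$, extend each block to $\partial Q$ at no cost, since a vehicle in a pure state moves freely in the direction $w$. Then serve each omitted customer separately.

Let $Q_1,\dots,Q_k$ be disjoint subsquares containing all but $n_0$ customers, with none on their boundaries. Restricting paths, and regrouping omitted customers by (F1), gives
$$W^P(X,Q)\ge\sum_iW^P(X\cap Q_i,Q_i),\qquad U^P(X)\le\sum_iU^P(X\cap Q_i)+CL\sqrt{k+n_0}.\tag{4}$$

For the rest of this section, $L\geq1$, and the deliveries and back hauls in $Q$ are independent Poisson processes of intensities $a,b\ge0$.

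**LEMMA 1:** Let $0<\tau<1/q$.

(a) If $\tau\le\theta\le\pi-\tau$, then $EU^P\le EW^P+C_\tau L^{7/4}$.

(b) For all other $\theta$, $\;EU^{\rm df}\le EW^{\rm opt}+C\tau^{1/4}L^2+C_\tau L^{7/4}$.

**PROOF:** (a) Take optimal paths for $W^P$ and keep the blocks they contain. Every other customer is joined to $\partial Q$ by moves in nonpure states. If its distance from $\partial Q$ exceeds $\sqrt L$, its path costs at least $c_\tau\sqrt L$. A path serves at most $2q$ customers, and $EW^P\le CL^2$. Counting also those within $\sqrt L$ of $\partial Q$, the expected number of remaining customers is at most $C_\tau L^{3/2}$. Apply (3) to them.

(b) Reversing the paths and exchanging the types replaces $u$ by $-u$, so we may assume $\theta<\tau$. Then $w$ is within $\tau$ of $(1-2\gamma)e$. When $0<\gamma<1$, the cost of a move is therefore within a factor $1\pm q\tau/2$ of
$$|v|-(1-2\gamma)\,e\cdot v\ \ge\ 2|v|/q .$$
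The left side is subadditive in $v$, and deliveries do not change $\gamma$.

Take optimal paths for $W^{\rm opt}$. If $\gamma$ rises from $0$ to $1$ on a path, skipping its deliveries leaves a back-haul block that costs at most $1+C\tau$ times as much as the path. Every other back haul is joined to $\partial Q$ by moves with $0<\gamma<1$, and is handled as in (a).

For the deliveries, tile the plane by rectangles of length $\tau^{-3/4}$ along $e$ and width $\tau^{1/4}$. Form as many blocks as possible in each rectangle, ordering each block along $e$. Each move costs at most $|v|-e\cdot v+\tau|v|\le3\tau^{1/4}$. At most $C\tau^{1/2}L^2+C_\tau L$ deliveries remain, and we apply (3) to them. □

**LEMMA 2:** There are constants $K^P(a,b,\theta)\le C\sqrt{a+b}$, continuous in $\theta$ and homogeneous of degree $1/2$ in $(a,b)$, such that
$$E\sup_{e,u}\big(|U^P/L^2-K^P|+|W^P/L^2-K^P|\big)\to0\quad\text{as }L\to\infty .$$
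For every $L$,
$$EW^P/L^2\le K^P\le EU^P/L^2+C/L.\tag{5}$$

**PROOF:** Let $I_L(e,u)$ be the interval between the two sides of (5), for an axis-parallel square. By Lemma 1, its length tends to zero uniformly in $(e,u)$.

Pack a square of side $L'$, in any orientation, with axis-parallel squares of side $L$, leaving area $O(LL')$ uncovered. Apply (3), (4), and the law of large numbers as $L'\to\infty$. Both values of the large square, divided by $L'^2$, come within $o(1)$ of $I_L$ in mean. By the Lipschitz property, this remains true with a supremum over $(e,u)$ inside the expectation.

The intervals $I_L$ therefore intersect pairwise, so they have a unique common point $K^P$. It is a uniform limit of continuous functions of $(e,u)$. It does not depend on the orientation of the large square, so it depends on $(e,u)$ only through $\theta$. Homogeneity follows by scaling. □

**THEOREM 1:**

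(a) $K^{\rm df}=K^{\rm opt}$ if $ab=0$ or $\theta\in\{0,\pi\}$.

(b) $K^{\rm df}>K^{\rm opt}$ in all other cases.

(c) $K^{\rm opt}>0$ if $a>0$ and $\theta\ne0$, or if $b>0$ and $\theta\ne\pi$.

For (b) we exhibit a small pattern on which mixing pays. An optimal deliveries-first solution could break up the pattern, and we must show that it cannot do so too often. This requires a counting lemma and two claims.

**LEMMA 3:** Consider a family of finite planar sets, each of diameter at most $\Lambda$. Suppose that any $k$ of them lying in a region of diameter $t$ have diameters summing to at most $Ct\sqrt k$. Then, for $0<d\le t$, a disc of radius $t$ meets at most
$$C'\big(t^2/d^2+\log(2+\Lambda/t)\big)$$
sets of diameter at least $d$.

**PROOF:** If $k$ sets with diameters in $[s,2s)$ meet a disc of radius $s$, then $ks\le6Cs\sqrt k$, so $k$ is bounded. Cover the given disc by $O(1+t^2/s^2)$ discs of radius $s$, and sum over $s=d,2d,4d,\ldots\le\Lambda$. □

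In the two claims, fix $a,b>0$ and $0<\theta<\pi$. In an optimal solution for $U^{\rm df}$, the blocks of each type satisfy the hypothesis of Lemma 3. Indeed, (2) bounds their costs from below, and any $k$ of them could be regrouped by (F1).

**CLAIM 1:** For each $\eta>0$, with probability $1-o(L^{-2})$, an optimal solution for $U^{\rm df}$ has no move longer than $L^\eta$.

**PROOF:** By Chernoff's bound, we may assume that every disc centered in $Q$, of radius $t\in[L^{\eta/10},L^{1/2}]$, contains at least $ct^2$ customers of each type.

Suppose the longest move, from $x$ to $y$, has length $\ell>L^\eta$. Put $v=(y-x)/\ell$ and $t=\ell^{1/10}$, and consider the disc of radius $t$ about the midpoint. Apply Lemma 3 with $\Lambda=q\ell$ and a large constant $d$. It shows that the disc meets at least $c't^2$ blocks of the same type as the long one and of diameter less than $d$.

Each of these blocks has a move, from $x'$ to $y'$, in the same state as the long move. Exchanging the tails of the two blocks is feasible and leaves the sum of the linear cost terms unchanged. With $z=y'-x'$, optimality gives
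$$\ell+|z|\le|y'-x|+|y-x'|\le\ell+z\cdot v+Ct^2/\ell .$$
Since $|z|<d$, the component of $z$ perpendicular to $v$ is at most $Ct^{-4}$.

Thus a disc of radius $2t$ contains $j=\lceil c't^2\rceil$ disjoint pairs whose differences lie in one rectangle of size $2d\times Ct^{-4}$. For a given disc and rectangle, the expected number of such $j$-tuples of pairs is at most $(Ct^{-2})^j$. Round the center and the radius to integers, and the direction to a multiple of $1/L$. This changes only the constants and leaves polynomially many choices. A union bound finishes the proof. □

**CLAIM 2:** Choose a unit vector $v$ with $|e\cdot v|,|u\cdot v|\le1/\sqrt2$. Place $q-1$ deliveries and one back haul at $0$. Place one delivery and $q-1$ back hauls at $v$. Then one mixed block is cheaper, by more than $1/4$, than any delivery block and back-haul block on these customers.

**PROOF:** Put $s=e\cdot v$ and $s'=u\cdot v$. A delivery block costs $(s'-s)/q$ plus $1+s$, $\,1-s'$, or $2$, according as the lone delivery is first, last, or in between. A back-haul block costs $(s'+s)/q$ plus $1-s'$, $\,1-s$, or $2$, in the same three cases.

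The mixed block that serves $0$ and then $v$, unloading first at each point, costs $1-s'+2s'/q$. The saving is at least
$$\min(1+s,1-s')+\min(1-s',1-s)-(1-s')=1-\max(|s|,|s'|)>\tfrac14 .\qquad□$$

**PROOF OF THEOREM 1:** Part (a) is immediate if $ab=0$. Otherwise let $L\to\infty$ and then $\tau\to0$ in Lemma 1(b).

For (c) with $0<\theta<\pi$, (2) charges each covered customer a fixed multiple of its nearest-neighbor distance. For $\theta=0$ the same holds within back-haul blocks, and we use (a). The case $\theta=\pi$ is symmetric.

For (b), fix a small $\delta<1/8$. Call a unit square *good* if its customers form a slightly perturbed copy of the pattern of Claim 2, scaled by $\delta$ and placed at its center. The perturbation must keep the customers within $2\delta$ of the center and the saving above $\delta/5$. A unit square is good with some probability $p_0>0$. Its $q$ deliveries form a *cluster*, and so do its $q$ back hauls.

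Pack $Q$ with squares of side $k=\lceil\sqrt{A\eta\log L}\,\rceil$, where $A$ and $\eta$ will be chosen below. Call such a square $Z$ *special* if all its $k^2$ unit squares are good. Take an optimal solution for $U^{\rm df}$ that satisfies Claim 1, a special square $Z$, and one customer type.

Let $n'$ count the customers of that type in $Z$ that are not in a block contained in $Z$. Blocks of diameter below $\sqrt k$ that leave $Z$ contribute only customers within $\sqrt k$ of $\partial Z$. Lemma 3 counts the larger blocks, and fewer than $q$ customers are omitted. Hence, for large $L$,
$$n'\le C(k^{3/2}+\eta\log L).$$

We could regroup the blocks contained in $Z$ as follows. Make each cluster that they cover completely into a block, and apply (F1) to their other customers, who number at most $qn'$. By optimality, these blocks cost at most $C(\delta k^2+k\sqrt{n'})$ in total. Any of them that is not a cluster costs at least $c$, by (2). So the number of clusters that are not blocks is at most
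$$n'+C\big(\delta k^2+k\sqrt{n'}\big).$$
The constants do not depend on $\delta$, $A$, or $\eta$. Choose $\delta$ small and $A$ large, so that this number is below $k^2/2$ for each type when $L$ is large. Then both clusters of some unit square of $Z$ are blocks, and merging them saves at least $\delta/5$.

Finally, choose $\eta$ so small that $p_0^{k^2}\ge L^{-1/10}$ for large $L$. Savings in different special squares add, so for large $L$,
$$E(U^{\rm df}-U^{\rm opt})\ge\frac\delta5\Big(\lfloor L/k\rfloor^2L^{-1/10}-o(1)\Big)\ge L^{15/8}.$$
By (5) and Lemma 1(a), $K^{\rm df}-K^{\rm opt}\ge L^{-1/8}-CL^{-1/4}$, which is positive for large $L$. □

## 4. NEARLY OPTIMAL POTENTIALS

We return to the $N$ random customers. Let $G_s$ be the centered Gaussian density with covariance $s^2$ times the identity. For $\psi\in\Phi$ put $\psi_s=\psi*G_s$ and
$$I_\psi(s)=\int|\zeta|^2|\hat\psi(\zeta)|^2\exp(-s^2|\zeta|^2/2)\,d\zeta .$$
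This function decreases in $s$ and is at most $C$.

Let $\xi$ be a sum of $n$ independent centered signed measures, each of total variation at most $2$. Then $E|\hat\xi(\zeta)|^2\le4n$. For $s<t$, Fourier inversion and the Cauchy–Schwarz inequality give
$$|\xi(\psi_s-\psi_t)|\le\big(I_\psi(s)-I_\psi(t)\big)^{1/2}\,Y,\qquad EY^2\le Cn\log(t/s),\tag{6}$$
where $Y^2=\int|\hat\xi|^2|\zeta|^{-2}(\hat G_s-\hat G_t)\,d\zeta$ does not depend on $\psi$. We also have $|\xi(\psi-\psi_s)|\le Cns$ and $|\xi(\psi_1)|\le C\|\xi*G_1\|_2$. Taking $s=n^{-1/2}$ and $t=1$ yields
$$E\sup_{\psi\in\Phi}|\xi(\psi)|\le C\sqrt{n\log(n+1)}.\tag{7}$$
The right side is concave in $n$, so for a random number of terms we may apply (7) conditionally and use Jensen's inequality.

For a square $Q$, let $\Gamma_Q(m)$ be the maximum of $m(\chi)$ over 1-Lipschitz functions $\chi$ that vanish outside $Q$. Given a square grid, $Q(x)$ denotes the cell containing $x$.

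**LEMMA 4:** Let the grid have side $t=t_N$, with $t\to0$ and $Nt^2\to\infty$. There is an absolute constant $c>0$ such that, for almost every $x$,
$$\Pr\Big(\Gamma_{Q(x)}(m)\ge ct^2\sqrt{\rho(x)N\log(Nt^2)}\Big)\to1 .$$

**PROOF:** Let $x$ be a Lebesgue point with $\rho(x)>0$. Write $\Gamma=\Gamma_{Q(x)}$, which is a seminorm.

Let $m_k$ be the part of $m$ due to the first $k$ customers. Then $m_k=E(m\mid m_k)-(1-k/N)Em$, so $E\Gamma(m_k)\le2E\Gamma(m)$. Obtain $\tilde m$ by multiplying the terms of $m$ by independent fair signs. Splitting according to these signs gives $E\Gamma(\tilde m)\le4E\Gamma(m)$.

The central subsquare $Q'$ of side $t/3$ contains about $n=\rho(x)Nt^2/9$ customers. The law of each of their positions is within $o(1)$ of uniform in total variation. We can thus make the positions uniform by moving an expected $o(n)$ customers. By (7), rescaled to the cell, this changes $E\Gamma(\tilde m)$ by $o(t\sqrt{n\log n})$.

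Without looking at positions within $Q'$, select equally many customers of each sign there, as many as possible. Take an optimal dual function for their assignment, normalized to have integral zero over $Q'$. Half of this function extends to a 1-Lipschitz function vanishing outside $Q(x)$. The unselected customers contribute zero in expectation: those in $Q'$ by the normalization, and the others by their signs. Hence (F2) gives $E\Gamma(m)\ge ct\sqrt{n\log n}$.

Resampling one customer changes $\Gamma(m)$ by at most $t$, and only with probability $O(t^2)$. By the Efron–Stein inequality the variance is $O(Nt^4)$. Chebyshev's inequality completes the proof. □

Call a sequence of random potentials $\psi$ *nearly optimal* if $E[f-m(\psi)]=O(\sqrt N)$. When $g=h$ we require only $E[f-m(\psi)]=o(\sqrt{N\log N})$. The potentials may use additional randomness.

**LEMMA 5:** Fix $L$, and let a bar denote averaging over the cells of a grid of side $L/\sqrt N$. If $\psi$ is nearly optimal, then
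$$E\int\rho\,\big(1-|\overline{\nabla\psi}|\big)\to0 .$$

**PROOF:** We find a scale at which smoothing $\psi$ loses little, and then use Lemma 4 to profit from any unused slope.

Write $\sigma=h-g$ and $m=N\sigma\,dx+\xi$. As $s\to0$,
$$\sup_{\psi\in\Phi}\Big|\int\sigma(\psi-\psi_s)\Big|=o(s).$$
Indeed, the left side is at most $Cs\|\sigma\|_1$, it is $O(s^2)$ for smooth compactly supported $\sigma$, and such functions are dense in $L^1$.

We can therefore choose $\lambda=\lambda_N\to\infty$, with $\lambda\le\frac15\log N$, that has two properties. First, $E[f-m(\psi)]=o(\sqrt{N\lambda})$. Second, $N$ times the supremum above is $o(\sqrt N)$, uniformly for $s\le\exp(\lambda)/\sqrt N$. If $g=h$, take $\lambda=\frac15\log N$. Otherwise let $\lambda$ grow slowly enough.

*Smoothing.* Fix an integer $J\ge2$. For $0\le j\le J$, put $\lambda_j=\lambda J^{j-J}$ and $s_j=\exp(\lambda_j)/\sqrt N$. Some $j=j(N)\ge1$ satisfies $E[I_\psi(s_{j-1})-I_\psi(s_j)]\le C/J$. Set $s=s_j$. Split $\psi-\psi_s$ at the scales $N^{-1/2}$ and $s_{j-1}$, and apply (6):
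$$E|m(\psi-\psi_s)|\le C\sqrt N+C\sqrt{N\lambda_{j-1}}+C\sqrt{N\lambda_j/J}.$$

To restore the value zero at the warehouse, let $\tilde\psi$ be $\psi_s$ truncated at $\pm r$. Since $|\psi|\le r$, we have $|\psi_s|\le r+s^2/r$. Hence $E|m(\psi_s-\tilde\psi)|\le CNs^2\le CN^{2/5}$. For large $N$, therefore,
$$E[f-m(\tilde\psi)]\le C\sqrt{N\lambda_j/J}.\tag{8}$$

*Improvement.* Fix $\eta\in(0,1)$, and let $A=\{\eta\le r\le R,\ |\nabla\psi_s|\le1-\eta\}$. Use an auxiliary grid of side $t=\exp(\lambda_j/2)/\sqrt N=o(s)$.

The second derivatives of $\psi_s$ are at most $C/s$. Thus $|\nabla\psi_s|\le1-\eta/2$ within distance $2d$ of $A$, where $d=c\eta s$. Let $y$ lie in an auxiliary cell that meets $A$. Comparing $y$ with the point at distance $d$ from it toward the origin gives, for large $N$,
$$|\psi_s(y)|\le r(y)-d+Cs^2/\eta+(1-\eta/2)d<r(y).$$
So $\tilde\psi=\psi_s$ on these cells. On each of them, add $\eta/2$ times a maximizer for $\Gamma_Q(m)$. The result is 1-Lipschitz and vanishes at the origin. Hence
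$$f-m(\tilde\psi)\ge\frac\eta2\int_At^{-2}\,\Gamma_{Q(x)}(m)\,dx .$$
By (8), Lemma 4, and dominated convergence, $\limsup E\int_A\sqrt\rho\le C/(\eta\sqrt J)$. Consequently
$$\limsup_N E\int\rho\,(1-|\nabla\psi_s|)\le C\eta+\frac C{\eta\sqrt J}.\tag{9}$$

*Return to the given grid.* Since $L/\sqrt N=o(s)$, we have $\nabla\psi_s=G_s*\overline{\nabla\psi}+o(1)$ uniformly. Also $\|G_s*\rho-\rho\|_1\to0$. By Jensen's inequality,
$$\int\rho\,(1-|\overline{\nabla\psi}|)=\int\rho\;G_s*(1-|\overline{\nabla\psi}|)+o(1)\le\int\rho\,(1-|\nabla\psi_s|)+o(1).$$
Let $J\to\infty$ and then $\eta\to0$ in (9). □

From now on, $\varphi$ is a measurably chosen potential with $m(\varphi)=f$. For each cell $Q$ of side $L/\sqrt N$, let $u_Q$ be a unit vector in the direction of $\overline{\nabla\varphi}$, chosen arbitrarily if that average is zero.

**LEMMA 6:** For every nearly optimal $\psi$, including $\varphi$ itself,
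$$E\int\rho(x)\,|\nabla\psi(x)-u_{Q(x)}|\,dx\to0 .$$

**PROOF:** The midpoint $\chi=(\varphi+\psi)/2$ is nearly optimal. On each cell,
$$\overline{|\nabla\varphi-u_Q|^2}\le2(1-|\overline{\nabla\varphi}|),\qquad\overline{|\nabla\psi-\nabla\varphi|^2}\le8(1-|\overline{\nabla\chi}|),$$
the second by the parallelogram law. Apply Lemma 5 to $\varphi$ and $\chi$, and use $\|\bar\rho-\rho\|_1\to0$. □

## 5. LOWER AND UPPER BOUNDS

Let $\theta_N(x)$ be the angle between $e(x)$ and $\nabla\varphi(x)$, taken to be zero where the gradient vanishes. Define
$$S_N^P=\int K^P\big(g(x),h(x),\theta_N(x)\big)\,dx .$$

**THEOREM 2:** In the model of Section 2, for $P={\rm opt}$ and $P={\rm df}$,
$$E\,\Big|\frac{V^P-LB}{\sqrt N}-S^P_N\Big|\to0 .$$

**PROOF:** Fix $L$, and take a grid of side $t=L/\sqrt N$ with a vertex at the warehouse. For large $N$, at most $CN/L^2$ cells meet the disc of radius $R$. For such a cell $Q$, let $n_Q$ be its number of customers and $e_Q$ the value of $e$ at its center. Let $U_Q$ and $W_Q$ be its two local values in class $P$, for the directions $e_Q,u_Q$.

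For almost every $x$, the customers of $Q(x)$, magnified by $\sqrt N$, converge in total variation to Poisson processes of intensities $g(x),h(x)$. By (3), the magnified values have bounded second moments. By Lemma 6, the angle between $e_Q$ and $u_Q$ differs from $\theta_N$ by a quantity that tends to zero in measure on $\{\rho>0\}$, jointly with the sample. Lemma 2 and dominated convergence now give
$$\lim_{L\to\infty}\limsup_{N\to\infty}E\Big(\Big|\frac{\sum U_Q}{\sqrt N}-S_N^P\Big|+\Big|\frac{\sum W_Q}{\sqrt N}-S_N^P\Big|\Big)=0.\tag{10}$$
The supremum in Lemma 2 accounts for the dependence of $u_Q$ on the customers.

For a nearly optimal $\psi$, let $\omega_Q(\psi)$ be the sum of the oscillations on $Q$ of $r(x)-e_Q\cdot x$ and $\psi(x)-u_Q\cdot x$. For a move within $Q$, the excess with respect to $\psi$ differs from the local cost by at most $\omega_Q(\psi)$.

Morrey's inequality with exponent 3 gives $\omega_Q(\psi)\le Ct\,y_Q^{1/3}$, where $y_Q$ is the cell average of $|e-e_Q|+|\nabla\psi-u_Q|$. Also $En_Q^2\le C_L\bar\rho_Q$. By the Cauchy–Schwarz inequality and Lemma 6,
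$$E\sum_Qn_Q\,\omega_Q(\psi)\le C_L\sqrt N\Big(E\sum_Qt^2\bar\rho_Q\,y_Q^{2/3}\Big)^{1/2}=o(\sqrt N).\tag{11}$$

*Lower bound.* Apply (1) with $\varphi$ to an optimal solution in class $P$. Cut the routes at the cell boundaries, and discard the pieces that serve nobody. Their excess is nonnegative. The remaining pieces in $Q$ have at most $2n_Q$ moves and are feasible for $W_Q$. Hence
$$V^P-LB\ge\sum_QW_Q-2\sum_Qn_Q\,\omega_Q(\varphi).\tag{12}$$

*Upper bound.* We construct a solution in three steps.

Step 1: In each cell, take blocks attaining $U_Q$.

Step 2: Group the at most $CN/L^2$ omitted customers into delivery and back-haul blocks by (F1). Complete the last block of each type with dummies at the warehouse. Add blocks consisting only of dummies until there are equally many delivery and back-haul blocks.

Step 3: Give each mixed block its own route. Pair the other blocks by a minimum-cost assignment from the last points of the delivery blocks to the first points of the back-haul blocks. Each pair forms a route.

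Deleting the dummies leaves a feasible solution in class $P$ that is no longer. Dummies contribute nothing to $\sum r$ or to $m(\psi)$, so (1) also holds before they are deleted.

Let $\psi\in\Phi$ be an optimal dual solution for the assignment in Step 3. With respect to $\psi$, every move outside a block has zero excess. The blocks have total length at most $C_L\sqrt N$, so the total excess is at most $2C_L\sqrt N$. Since the solution has length at least $LB$, identity (1) gives
$$f-m(\psi)\le2qC_L\sqrt N .$$
Thus $\psi$ is nearly optimal for the original assignment, and (11) applies to it. Using (1) again, now with $m(\psi)\le f$, we obtain
$$V^P-LB\le\sum_QU_Q+\sum_Qn_Q\,\omega_Q(\psi)+C\sqrt N/L+C.\tag{13}$$
Combine (10)–(13), letting $N\to\infty$ and then $L\to\infty$. □

## 6. ANALYSIS OF THE DELIVERIES-FIRST RULE

Take an optimal plan for transporting $(g-h)^+$ to $(h-g)^+$, with the smaller measure completed by an atom at the warehouse. The two measures are mutually singular. Hence almost every $x$ with $g(x)\ne h(x)$ is an endpoint of a nondegenerate segment of the plan.

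By (F3), every maximizer of $\int\psi\,(h-g)$ over $\Phi$ has, at almost every such $x$, a gradient equal to the unit direction $u(x)$ of that segment. This is the direction in which empty vehicles travel. Let $\theta(x)$ be the angle between $e(x)$ and $u(x)$. We say the transport is *radial* at $x$ if $u(x)=\pm e(x)$.

Almost surely,
$$\theta_N\to\theta\quad\text{in measure on }\{g\ne h\}.\tag{14}$$
Indeed, $\Phi$ is compact in the uniform norm, so $m(\psi)/N\to\int\psi\,(h-g)$ uniformly on $\Phi$. Every uniform limit point of the potentials $\varphi$ is therefore a maximizer. Thus $\nabla\varphi\to u$ weakly on $\{g\neq h\}$. The inequality $|\nabla\varphi-u|^2\le2(1-u\cdot\nabla\varphi)$ makes the convergence strong.

**THEOREM 3:** In the model of Section 2, $(V^P-LB)/\sqrt N$ converges in mean to a constant $\kappa^P$ in each of the following cases.

(a) If $g\ne h$ almost everywhere on $\{\rho>0\}$, then
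$$\kappa^P=\int K^P\big(g(x),h(x),\theta(x)\big)\,dx .$$

(b) If $g=h$, then
$$\kappa^P=\frac1\pi\int_0^\pi K^P(\tfrac12,\tfrac12,\theta)\,d\theta\cdot\int\sqrt\rho .$$

**PROOF:** Part (a) follows from Theorem 2 and (14). For (b), we build a nearly optimal potential whose directions are uniformly distributed. The signs in $m$ are now fair and independent of the positions. Write $\nu_N=\sqrt{N\log N}$.

Given $\varepsilon>0$, choose finitely many disjoint closed discs in $\{0<r<R\}$, of radii at most $\varepsilon$, that cover all but $\varepsilon$ of the mass of $\rho$. Take them so small that averaging $\rho$ on each disc gives a density $\rho'$ with $\|\rho-\rho'\|_1\le\varepsilon$. Let $\Phi_0$ consist of the potentials that vanish outside the discs. We first show that, for large $N$,
$$E\max_{\Phi_0}m\ge Ef-C\sqrt\varepsilon\,\nu_N.\tag{15}$$

Let $d(x)$ be the distance from $x$ to the complement of the discs. Choose $\delta>0$ so that $\{d<\delta\}$ has mass at most $2\varepsilon$. Cover $\Phi$ by finitely many closed subsets $F_i$ of uniform diameter at most $\delta$. By the Efron–Stein inequality, each $\max_{F_i}m$ has variance $O(N)$. Hence some $i$ satisfies $E\max_{F_i}m\ge Ef-C_\delta\sqrt N$.

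Since $m$ and $-m$ have the same law, the same bound holds for $-F_i$. The average $\chi$ of the two maximizers then has $|\chi|\le\delta$ and $Em(\chi)\ge Ef-C_\delta\sqrt N$. Truncating $\chi$ at $\pm d$ puts it in $\Phi_0$ and changes it only on $\{d<\delta\}$. Applying (7) to the customers in that set proves (15).

Now let $m''$ be a sample with density $\rho'$ and fair signs, and let $\psi''$ maximize $m''$ over $\Phi_0$. Rotate each disc about its center by an independent uniform angle. This turns $m''$ into a sample $m'$ with the same law. It turns $\psi''$ into a maximizer $\psi$ of $m'$ over $\Phi_0$.

Couple $m$ with $m'$, using the same signs, so that each position differs with probability at most $\varepsilon$, independently of the signs. By (7), $E\sup_\Phi|m-m'|\le C\sqrt\varepsilon\,\nu_N$. Together with (15), this gives
$$E[f-m(\psi)]\le C\sqrt\varepsilon\,\nu_N .$$

Let $\varepsilon$ tend to zero slowly with $N$. Then $\psi$ is nearly optimal. By Lemma 6, $|\nabla\psi|\to1$ and $\nabla\psi-\nabla\varphi\to0$ in measure on $\{\rho>0\}$. By homogeneity and continuity of $K^P$, up to $o(1)$ in mean,
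$$S_N^P=\sum_{\text{discs }\Delta}\int_\Delta\sqrt{\rho'}\;K^P\big(\tfrac12,\tfrac12,\angle(e_\Delta,\nabla\psi)\big),$$
where $e_\Delta$ is the value of $e$ at the center of $\Delta$.

Given $m''$, the terms of this sum are independent, and their variances total $O(\varepsilon^2)$. Rotating a disc turns all its nonzero gradients by a uniform angle, and the set of zero gradients contributes $o(1)$. The conditional mean of the sum therefore tends to the stated constant. □

**THEOREM 4:** In the model of Section 2, the following hold, with $c>0$ depending on $q,g,h$.

(a) $V^{\rm opt}-LB\ge c\sqrt N$ with probability tending to one.

(b) Suppose that $g=h$, or that the transport is nonradial on a subset of $\{gh>0,\ g\ne h\}$ of positive area. Then $V^{\rm df}-V^{\rm opt}\ge c\sqrt N$ with probability tending to one. In particular, with probability tending to one, every deliveries-first solution has relative error at least $c'N^{-1/2}$ for some constant $c'>0$.

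(c) Suppose that, at almost every point of $\{gh>0\}$, we have $g\ne h$ and the transport is radial. Then $E(V^{\rm df}-V^{\rm opt})=o(\sqrt N)$.

**PROOF:** By Theorem 2, $(V^{\rm df}-V^{\rm opt})/\sqrt N$ equals
$$\int(K^{\rm df}-K^{\rm opt})(g,h,\theta_N)$$
up to $o(1)$ in mean. The integrand is nonnegative. Parts (b) and (c) follow from Theorem 1, (14), and Theorem 3(b). The statement about relative error uses $V^{\rm opt}\le2RN$.

For (a), Theorem 1(c) and continuity give $\min_\theta K^{\rm opt}(g,h,\theta)>0$ wherever $gh>0$. This suffices if that set has positive area. Otherwise Theorem 3(a) applies, and $\kappa^{\rm opt}=0$ would require $u=e$ almost everywhere on $\{g>0\}$ and $u=-e$ almost everywhere on $\{h>0\}$. Almost every transport segment would then leave a delivery point, or the warehouse, radially outward. It would end at a back-haul point with $u=e$, a contradiction. □

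For an example of (b), take $g=1-x_1$ and $h=x_1$ on the unit square. Reflection in the line $x_1=1/2$ is an optimal transport, so $u=(1,0)$, which is almost nowhere radial.

For an example of (c), let the type be independent of the location, so that $g=p\rho$ and $h=(1-p)\rho$. If $p\ne1/2$, the whole surplus travels to or from the warehouse, and the rule costs $o(\sqrt N)$. In a disc its cost is far smaller than that.

**THEOREM 5:** Fix $q\geq2$ and $p\in(0,1)$. Let the customers be uniform in a disc centered at the warehouse, each independently a delivery with probability $p$. Then
$$E(V^{\rm df}-V^{\rm opt})=\begin{cases}(c+o(1))\sqrt N\ \text{ with }c>0,&p=1/2,\\ O(\log^2N),&p\ne1/2.\end{cases}$$

**PROOF:** The first case follows from Theorems 1(b) and 3(b). In the second, scale so that $R=1$. By reversing routes we may assume $p>1/2$. Fix $\varepsilon>0$ with
$$(1+2\varepsilon)(1+\varepsilon)(1-p)\le(1-3\varepsilon)p.\tag{16}$$
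Take an optimal solution for the deliveries alone. Its length is at most $V^{\rm opt}$. We shall insert all back hauls into its return legs.

*Where the routes end.* Pad each route to $q$ stops with initial dummies at the warehouse. With respect to the potential $-r$, its first and last legs have zero excess. Every other move has excess between $2/q$ and $2$ times its length. By (1), optimality, and (F1), the sets of stops satisfy the hypothesis of Lemma 3 with $\Lambda=2$.

For a large constant $A$, put $k=\lfloor\sqrt{N/(A\log N)}\rfloor$ and $n=N/k^2$. Cut the disc into $k^2$ boxes by $k$ equal sectors and $k$ rings of equal area. Number the rings from the outside. Call a box *outer* if its ring number is at most $k/(1+\varepsilon)$. Both dimensions of an outer box are of order $1/k$.

By Chernoff's bound, the following hold with probability $1-O(1/N)$:

- every box has at most $(1+\varepsilon)(1-p)n$ back hauls;
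- every outer box has at least $(1-\varepsilon)pn$ deliveries farther than $c/k$ from its boundary.

The exceptional event contributes $O(1)$ to the expectation.

By Lemma 3, at most $C\log N$ of the deliveries just counted in a box lie on routes whose stops have diameter at least $c/k$. Here $c$ and $C$ do not depend on $A$. So, for large $A$, each outer box contains all the stops of at least
$$T=\lceil(1-3\varepsilon)pn/q\rceil$$
routes. Select $T$ such routes from each outer box.

*Assigning the back hauls.* Put $k_j=\lfloor k(1+\varepsilon)^{-j}\rfloor$ for $0\le j\le J$, where $J=O(\log N)$ is the last index at which $k_j$ exceeds a large constant. Put $k_{J+1}=0$. Zone $j$ consists of rings $k_{j+1}+1,\dots,k_j$. Thus zone $0$ is innermost, and all other zones consist of outer boxes.

In each sector, the selected routes of zone $j+1$ collect the back hauls of zone $j$. Those of zone $J$ also collect the back hauls of their own zone. In every case the back hauls occupy at most $1+2\varepsilon$ times as many rings as the routes, so (16) guarantees enough capacity.

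List the routes by decreasing radius of their last stops, and the back hauls by decreasing radius. Deal the back hauls to the routes cyclically. Each route visits its back hauls in that order on its way home.

*The added length.* Let $j\le J-2$, and let zone $j+1$ have $z$ rings. Consecutive back hauls of a route are $Tz$ places apart in the list, and a box holds at most $qT$ back hauls. Their ring numbers therefore differ by at least $z/q-1$. For the $i$th route, the ring numbers of the last delivery and the first back haul differ by at least
$$z-i/T-1+i/(qT)\ge z/q-1 .$$

Every ring has width at least $1/(2k)$, so each of these moves reduces the radius by some $d\ge cz/k$. The move stays within one sector, so its length is at most
$$\sqrt{d^2+(2\pi/k)^2}\le d+\frac C{kz}.$$
The reductions $d$ and the new final leg add up to the old return leg. Each back haul of zone $j$ thus adds at most $C/(kz)$. The zone has at most $Ckzn$ back hauls, so it adds $O(n)$ in total.

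Zones $J-1$ and $J$ have boundedly many rings. They contain $O(kn)$ back hauls, each of which adds $O(1/k)$. The total increase is therefore $O(Jn)=O(\log^2N)$, and all routes serve their deliveries first. □

**REMARK:** Theorem 2 covers all bounded, compactly supported densities. We have not identified the limit of $S_N^P$ when the sets $\{g=h>0\}$ and $\{g\ne h\}$ both have positive area. We also do not evaluate the constants $K^P$, and we do not claim that the bound $O(\log^2N)$ is sharp.
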